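# ZERO DEFICIENCY, SUFFICIENCY, AND MUTUAL RANDOMIZATION OF UNDOMINATED MODELS

Claude

*Autonomous unpublished manuscript*

We consider two statistical models with standard Borel sample spaces and an arbitrary common parameter set, and define LeCam's distance by means of stochastic kernels. We prove that this distance is zero if and only if each model is an exact randomization of the other. No domination is assumed. In this case the models have sufficient statistics with identical distributions, and they become isomorphic when an independent uniform variable is added to each. The same conclusions hold if there are approximating kernels in both directions whose errors are summable at every parameter. Examples show that the one-sided statement is false and that summability cannot be weakened to convergence. The proof replaces weak compactness by an averaging scheme with hysteresis.

*Keywords:* deficiency, randomization, sufficiency, undominated models, divergences

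*Classification:* 62B05, 62B10, 62B15

## 1. INTRODUCTION

Blackwell [2] and LeCam [13] gave two ways of saying that the models

$$\mathcal M=(\mathcal X,\mathfrak A,(P_\theta)_{\theta\in\Theta}),\qquad \mathcal N=(\mathcal Y,\mathfrak B,(Q_\theta)_{\theta\in\Theta})$$

carry the same information. The first asks that they be *mutual randomizations*: there are stochastic kernels $K,L$ with $KP_\theta=Q_\theta$ and $LQ_\theta=P_\theta$ for all $\theta$. The second admits arbitrarily small errors. In its kernel form it asks that $\Delta(\mathcal M,\mathcal N)=0$, where

$$\delta(\mathcal M,\mathcal N)=\inf_K\sup_{\theta\in\Theta}\|KP_\theta-Q_\theta\|,\qquad \Delta(\mathcal M,\mathcal N)=\max\big(\delta(\mathcal M,\mathcal N),\delta(\mathcal N,\mathcal M)\big),\tag{1.1}$$

and $\|\cdot\|$ is the variational norm. The first property transfers every risk function exactly, including those of unbounded losses. The second, by itself, only gives approximations for bounded losses.

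Liese [14] studies these notions by means of $\phi$-divergences. He characterizes sufficiency in binary and in dominated models, and he computes $\Delta$ for binary models. The link between the two parts of his paper is the fact, recalled in [14, Section 4], that models at distance zero are mutual randomizations. The present paper asks whether this link survives without domination.

The classical argument is one-sided. If $\mathcal M$ is dominated and $\mathcal Y$ is standard Borel, weak compactness shows that the infimum in (1.1) is attained; see Strasser [21] and Torgersen [22]. For general models LeCam restores compactness by replacing kernels with transitions. These act on measures and need not be applicable to an observation, a drawback discussed for tests by Larsson, Ramdas, and Ruf [12]. Alternatively, a medial limit (Meyer [17]) of approximating kernels yields a universally measurable kernel, but the existence of medial limits is not provable in ZFC (Larson [11]). With ordinary kernels the one-sided statement is false. In Example 4.4 we have $\delta(\mathcal M,\mathcal N)=0$, although $\mathcal N$ is not a randomization of $\mathcal M$.

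Our main result, Theorem 4.1, is that the two-sided statement nevertheless holds. *For standard Borel sample spaces and an arbitrary parameter set, $\Delta(\mathcal M,\mathcal N)=0$ if and only if the models are mutual randomizations.* Thus $\Delta$ is a metric on the Blackwell equivalence classes of such models. The theorem also describes the classes: equivalent models have a common sufficient reduction, and they are isomorphic once a uniform random variable is adjoined.

Earlier work on undominated models shows why some new argument is needed. Blackwell [3] proved that limits in probability cannot be identified by one Borel function. Blackwell and Ramamoorthi [4] showed that Bayes sufficiency does not imply sufficiency. Accordingly, the comparison theorem of Fritz et al. [8] for standard Borel models gives kernels that may depend on a prior. The closest positive results known to us concern special pairs of models. The comparison of a model with one of its statistics goes back to Bahadur [1]; see also Sacksteder [20], Brown [5], and Roy and Ramamoorthi [19]. The comparison with direct observation of $\theta$ is treated by Mauldin, Preiss, and von Weizsäcker [16] and by Weis [24]. In these situations a joint distribution of the two observations is given. For two unrelated models it has to be constructed.

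We construct it on the disjoint union of the sample spaces. There the approximating kernels almost preserve every $(P_\theta+Q_\theta)/2$. In Section 2 we average along these kernels and add a friction term that forces almost sure convergence. Section 3 shows that countably many of the resulting limits form a sufficient statistic. In Section 4 we prove that this statistic has the same distribution in both models, deduce the main theorem, and examine its hypotheses.

## 2. AVERAGING ALONG ALMOST INVARIANT KERNELS

All sample spaces in this paper are standard Borel, and all kernels are Borel measurable stochastic kernels. For a kernel $S$ we write

$$(SR)(B)=\int S(B|z)\,R(\mathrm dz),\qquad (S^*f)(z)=\int f(z')\,S(\mathrm dz'|z).$$

The norm $\|\mu\|$ is the supremum of $|\int f\,\mathrm d\mu|$ over measurable $f$ with $|f|\le1$.

Let $\mathcal W$ be a standard Borel space. By the isomorphism theorem (Kechris [9]) we may assume that it is compact metric. Choose a sequence $(f_i)_{i\ge1}$ that is dense in the unit ball of $C(\mathcal W)$. The map

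$$\mu\longmapsto\Big(2^{-i/2}\int f_i\,\mathrm d\mu\Big)_{i\ge1}$$

is linear and injective on the finite signed measures. It identifies the set $\mathcal P$ of distributions on $\mathcal W$, with its weak topology, with a compact convex subset of the unit ball of $\ell^2$. We denote the norm and scalar product of $\ell^2$ by $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

A kernel on $\mathcal W$ is the same as a measurable map $u:\mathcal W\to\mathcal P$. If $S$ is another kernel, then $S^*u$ is a kernel and $(S^*u)R=u(SR)$.

For $c\ge0$ let $\tau_c$ be the metric projection of $\ell^2$ onto the closed ball of radius $c$ about the origin. It is 1-Lipschitz, and $\tau_0=0$. For $u,w\in\mathcal P$, the points $u+\tau_c(w-u)$ and $w-\tau_c(w-u)$ lie on the segment between $u$ and $w$, and so belong to $\mathcal P$. The first of them is obtained by moving $w$ towards $u$ until their distance is at most $c$.

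**Lemma 2.1.** If $w'=u+\tau_c(w-u)$, then $|w'-u|\le c$ and

$$\langle u,w'-w\rangle\ \ge\ \tfrac12\big(|w'|^2-|w|^2\big)+c\,|w'-w|.\tag{2.1}$$

*Proof.* The first assertion is clear. If $|w-u|\le c$, then $w'=w$ and (2.1) is trivial. Otherwise $u-w'$ has length $c$ and is a nonnegative multiple of $w'-w$. Hence $\langle u-w',w'-w\rangle=c|w'-w|$. Add to this the inequality $\langle w',w'-w\rangle\ge\frac12(|w'|^2-|w|^2)$. □

We use infinitely many radii at once. Fix $0<\eta<1$ and put

$$c_0=0,\quad \nu_0=1-\eta,\qquad c_j=1/j,\quad \nu_j=\eta\,2^{-j}\quad(j\ge1).$$

Then $\sum_{j\ge0}\nu_j=1$.

**Lemma 2.2.** For any kernels $S,w_0,w_1,\dots$ on $\mathcal W$ there is a kernel $u$ such that the kernels $w_j'=u+\tau_{c_j}(w_j-u)$ satisfy, at every point of $\mathcal W$,

$$\sum_{j\ge0}\nu_j(w_j'-w_j)=S^*u-u.\tag{2.2}$$

*Proof.* Equation (2.2) is equivalent to $u=\Gamma u$, where

$$\Gamma u=\frac12\,S^*u+\frac12\sum_{j\ge0}\nu_j\big(w_j-\tau_{c_j}(w_j-u)\big).$$

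The kernels form a complete metric space under the distance $\sup_z|u(z)-v(z)|$. Since $\mathcal P$ is closed and convex, $\Gamma$ maps this space into itself. The map $u\mapsto S^*u$ and each bracket in the sum are 1-Lipschitz in $u$, and the bracket with $j=0$ does not depend on $u$. So $\Gamma$ has Lipschitz constant at most $(1+\eta)/2<1$, and Banach's fixed point theorem applies. □

The essential point of the next theorem is that the kernel $T$ does not depend on $R$.

**Theorem 2.3.** Let $S_1,S_2,\dots$ be kernels on $\mathcal W$ and let $0<\eta<1$. There is a kernel $T$ on $\mathcal W$ such that every distribution $R$ with

$$e(R):=\sum_{n\ge1}\|S_nR-R\|<\infty$$

satisfies

$$\|TR-R\|\le2\eta+e(R)\tag{2.3}$$

and

$$\lim_{n\to\infty}\iint|T(z')-T(z)|\,S_n(\mathrm dz'|z)\,R(\mathrm dz)=0.\tag{2.4}$$

*Proof.* Put $w_{j,0}(z)=\delta_z$ for all $j\ge0$. By Lemma 2.2 we can define kernels $u_n$ and $w_{j,n}$ recursively so that

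$$w_{j,n}=u_n+\tau_{c_j}(w_{j,n-1}-u_n),\qquad \sum_{j\ge0}\nu_j(w_{j,n}-w_{j,n-1})=S_n^*u_n-u_n.\tag{2.5}$$

Let $T(z)=\lim_nu_n(z)$ on the Borel set where the limit exists, and $T(z)=\delta_z$ elsewhere.

Now fix $R$ with $e(R)<\infty$. Write $\varepsilon_n=\|S_nR-R\|$ and

$$a_n=\sum_{j\ge0}\nu_j\int|w_{j,n}|^2\,\mathrm dR,\qquad d_n=\iint|u_n(z')-u_n(z)|^2\,S_n(\mathrm dz'|z)\,R(\mathrm dz).$$

Take the scalar product of the second equation in (2.5) with $u_n$, and integrate with respect to $R$. By (2.1) the left side is at least

$$\frac12(a_n-a_{n-1})+\sum_{j\ge1}\nu_jc_j\int|w_{j,n}-w_{j,n-1}|\,\mathrm dR .$$

By the identity $2\langle u,u'-u\rangle=|u'|^2-|u|^2-|u'-u|^2$, the right side equals

$$\frac12\int|u_n|^2\,\mathrm d(S_nR-R)-\frac12d_n\ \le\ \frac12(\varepsilon_n-d_n).$$

Since $0\le a_n\le1$, summation over $n$ gives

$$\sum_{n\ge1}d_n+2\sum_{j\ge1}\nu_jc_j\int\sum_{n\ge1}|w_{j,n}-w_{j,n-1}|\,\mathrm dR\ \le\ 1+e(R).\tag{2.6}$$

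Thus, for $R$-almost every $z$, each of the sequences $(w_{j,n}(z))_n$ with $j\ge1$ converges. As $|u_n-w_{j,n}|\le1/j$, for such $z$ we obtain

$$\limsup_{m,n\to\infty}|u_m(z)-u_n(z)|\le2/j\quad\text{for every }j\ge1.$$

Therefore $u_n\to T$ holds $R$-almost surely.

The double integral in (2.4) is at most

$$d_n^{1/2}+\int|T-u_n|\,\mathrm dR+\int|T-u_n|\,\mathrm d(S_nR)\ \le\ d_n^{1/2}+2\int|T-u_n|\,\mathrm dR+2\varepsilon_n .$$

This tends to zero by (2.6) and dominated convergence, which proves (2.4).

For (2.3), consider the kernels $q_n=\sum_j\nu_jw_{j,n}$. The embedding into $\ell^2$ is injective, so (2.5) is also an identity between signed measures. Integration gives

$$q_nR-q_{n-1}R=u_n(S_nR-R).$$

Kernels contract the variational norm and $q_0R=R$, so $\|q_nR-R\|\le e(R)$. Moreover $w_{0,n}=u_n$ and $\nu_0=1-\eta$, whence $\|q_n(z)-u_n(z)\|\le2\eta$ for all $z$. It follows that

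$$\|u_nR-R\|\le2\eta+e(R).$$

Finally, $u_nR\to TR$ weakly, and the variational norm is weakly lower semicontinuous. This proves (2.3). □

**Remark 2.4.** The update in Lemma 2.1 is the play operator of the theory of hysteresis. Superpositions of such operators, their energy inequality, and their use in implicit time discretizations are classical; see Krasnosel'skii and Pokrovskii [10] and Visintin [23].

To see their role here, let $S_n$ be the rotation of the circle by the angle $1/n$ and let $R$ be uniform. If all radii $c_j$ were zero, (2.5) would become $u_n=(2-S_n^*)^{-1}u_{n-1}$. The first Fourier mode would then be multiplied successively by $(2-e^{\mathrm i/n})^{-1}$. Its modulus would tend to a positive limit while its argument diverged. The last term in (2.1) excludes such a slow drift.

## 3. ALMOST INVARIANT KERNELS AND SUFFICIENCY

Let $(R_\theta)_{\theta\in\Theta}$ be any family of distributions on $\mathcal W$. Let $U$ be a statistic with values in a standard Borel space $\mathcal Z$. We call $U$ *sufficient* if for each Borel set $A\subseteq\mathcal W$ there is one measurable function $k_A:\mathcal Z\to[0,1]$ such that $k_A(U)$ is a version of $E_\theta(I_A|U)$ for all $\theta$.

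We shall derive sufficiency from the following condition.

**(R)** There are $\sigma(U)$-measurable kernels $T_k:\mathcal W\to\mathcal P$ and a function $C:\Theta\to[0,\infty)$ such that

$$\|T_kR_\theta-R_\theta\|\le C(\theta)\,2^{-k},\qquad k\ge1,\ \theta\in\Theta.$$

Condition (R) says that an almost correctly distributed observation can be generated from $U$. It does not require the new observation to have the same value of $U$ as the old one.

**Lemma 3.1.** Assume (R). Let $A$ be a Borel set, let $B_1,\dots,B_d\in\sigma(U)$ be a partition of $\mathcal W$, and let $0<\varepsilon<1$. There is a $\sigma(U)$-measurable function $h$ with finitely many values in $[0,1]$ such that, for all $\theta\in\Theta$ and $p\in[0,1]^d$,

$$E_\theta(I_A-h)^2\le E_\theta\Big(I_A-\sum_{i=1}^dp_iI_{B_i}\Big)^2+(1+C(\theta))\,\varepsilon.\tag{3.1}$$

*Proof.* Put $s=\varepsilon/3$. Choose integers $M$ and $k$ with $d/(sM)\le\varepsilon/3$ and $d2^{-k}/s\le\varepsilon$. Let $\chi=(I_{B_1},\dots,I_{B_d})$; its values are standard basis vectors of $\mathbb R^d$. Starting from $g_0=0$, define

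$$h_m=\langle g_m,\chi\rangle,\qquad G_m=g_m+s(I_A-h_m)\chi,\qquad g_{m+1}=T_k^*G_m .$$

The vector $G_m$ arises from $g_m$ by replacing one coordinate with a convex combination of that coordinate and $I_A$. By induction, $g_m$ and $G_m$ take values in $[0,1]^d$. The functions $g_m$ and $h_m$ are $\sigma(U)$-measurable, because $T_k$ and $\chi$ are.

Fix $p$ and $\theta$, and put $f=\langle p,\chi\rangle$. Then

$$\begin{aligned}|G_m-p|^2&=|g_m-p|^2+2s(I_A-h_m)(h_m-f)+s^2(I_A-h_m)^2\\&\le|g_m-p|^2+s\big[(I_A-f)^2-(I_A-h_m)^2\big]+s^2 .\end{aligned}$$

Jensen's inequality, the bound $|G_m-p|^2\le d$, and (R) give

$$E_\theta|g_{m+1}-p|^2\le\int|G_m-p|^2\,\mathrm d(T_kR_\theta)\le E_\theta|G_m-p|^2+dC(\theta)2^{-k}.$$

Combine the two inequalities and sum over $m=0,\dots,M-1$. Since $|g_0-p|^2\le d$, we get

$$\frac1M\sum_{m=0}^{M-1}E_\theta(I_A-h_m)^2\le E_\theta(I_A-f)^2+\frac d{sM}+s+\frac{dC(\theta)2^{-k}}s .$$

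By convexity the same bound holds for $E_\theta(I_A-\bar h)^2$, where $\bar h=M^{-1}\sum_{m<M}h_m$. Let $h$ be $\bar h$ rounded down to a multiple of $\varepsilon/6$. The rounding changes the squared error by at most $\varepsilon/3$, and (3.1) follows. □

**Lemma 3.2.** Condition (R) implies that $U$ is sufficient.

*Proof.* Fix $A$ and a sequence $(H_n)$ of sets that generates $\sigma(U)$. Let $\mathfrak S_0$ be the trivial algebra. Given a finite algebra $\mathfrak S_{n-1}\subseteq\sigma(U)$, apply Lemma 3.1 to its atoms with $\varepsilon=2^{-n}$, and call the resulting function $h^{(n)}$. Let $\mathfrak S_n$ be the finite algebra generated by $\mathfrak S_{n-1}$, $h^{(n)}$, and $H_n$. These choices do not depend on $\theta$.

Now fix $\theta$, and put

$$m_n=E_\theta(I_A|\mathfrak S_n),\qquad v_n=E_\theta(I_A-m_n)^2.$$

Apply (3.1) with $p$ given by the values of $m_{n-1}$. Since $h^{(n)}$ is $\mathfrak S_n$-measurable, we obtain

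$$E_\theta(h^{(n)}-m_n)^2=E_\theta(I_A-h^{(n)})^2-v_n\le v_{n-1}-v_n+(1+C(\theta))2^{-n}.$$

The right side is summable, so $h^{(n)}-m_n\to0$ holds $R_\theta$-almost surely. By martingale convergence, $m_n\to E_\theta(I_A|U)$ almost surely. Hence the $\sigma(U)$-measurable function $\limsup_nh^{(n)}$ is a version of $E_\theta(I_A|U)$ for every $\theta$. □

**Remark 3.3.** The estimate in Lemma 3.1 is the regret calculation for gradient descent with quadratic loss; see Cesa-Bianchi, Long, and Warmuth [6]. Universal estimation of a conditional probability from a stationary sequence goes back to Ornstein [18]. Improving a forecast by conditioning on its own values, as in Lemma 3.2, is the idea studied by Foster and Hart [7].

We now combine Lemma 3.2 with Theorem 2.3.

**Theorem 3.4.** Let $S_1,S_2,\dots$ be kernels on $\mathcal W$ with $\|S_nR_\theta-R_\theta\|\le C(\theta)2^{-n}$ for all $n$ and $\theta$, where $C(\theta)<\infty$. Then there are a compact metric space $(\mathcal Z,\rho)$ and a sufficient statistic $U:\mathcal W\to\mathcal Z$ such that

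$$\lim_{n\to\infty}\iint\rho\big(U(z),U(z')\big)\,S_n(\mathrm dz'|z)\,R_\theta(\mathrm dz)=0,\qquad\theta\in\Theta.\tag{3.2}$$

*Proof.* For $k\ge1$, apply Theorem 2.3 to the sequence $(S_n)_{n>k}$ with $\eta=2^{-k-1}$, and call the resulting kernel $T_k$. By (2.3),

$$\|T_kR_\theta-R_\theta\|\le(1+C(\theta))2^{-k}.$$

Put

$$\mathcal Z=\mathcal P^{\mathbb N},\qquad \rho(\mu,\mu')=\sum_k2^{-k}|\mu_k-\mu_k'|,\qquad U(z)=(T_1(z),T_2(z),\dots).$$

Each $T_k$ is a coordinate of $U$. So (R) holds, and $U$ is sufficient by Lemma 3.2. Relation (3.2) follows from (2.4) by dominated convergence in $k$. □

## 4. ϕ-DIVERGENCES, DEFICIENCY, AND EQUIVALENCE OF MODELS

For a convex function $\phi:(0,\infty)\to\mathbb R$, let $D_\phi(P,Q)=\int q\,\phi(p/q)\,\mathrm d\mu$ be the $\phi$-divergence. Here $p,q$ are densities with respect to a dominating measure $\mu$, and the usual limiting conventions apply where they vanish. We use the spectral representation of Liese and Vajda [15] in the form of [14, Theorem 2.3]:

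$$D_\phi(P,Q)-\phi(1)=\int_{(0,1)}B_\pi(P,Q)\,\gamma_\phi(\mathrm d\pi),\qquad B_\pi(P,Q)=\pi\wedge(1-\pi)-b_\pi(P,Q).\tag{4.1}$$

In this formula $b_\pi(P,Q)$ is the minimal Bayes error for the prior $(\pi,1-\pi)$, and $\gamma_\phi$ is a measure depending only on $\phi$. If $\phi$ is strictly convex at $1$, that is, affine on no neighbourhood of $1$, then $\gamma_\phi$ charges every neighbourhood of $1/2$.

Let $\Delta_\phi$ be defined as in (1.1), with $D_\phi(KP_\theta,Q_\theta)-\phi(1)$ in place of the variational distance. Let $\lambda$ be the uniform distribution on $[0,1]$. We call two models *isomorphic* if, after removing from each sample space a Borel set that is null for all $\theta$, there is a Borel isomorphism that carries the one distribution to the other for every $\theta$.

**Theorem 4.1.** Let $\mathcal M$ and $\mathcal N$ have standard Borel sample spaces and an arbitrary common parameter set $\Theta$. The following conditions are equivalent.

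- *A)* $\Delta(\mathcal M,\mathcal N)=0$.
- *B)* $\Delta_\phi(\mathcal M,\mathcal N)=0$ for some convex $\phi$ that is strictly convex at $1$.
- *C)* $\Delta_\phi(\mathcal M,\mathcal N)=0$ for every convex $\phi$.
- *D)* There are kernels $K_n$ from $\mathcal X$ to $\mathcal Y$ and $L_n$ from $\mathcal Y$ to $\mathcal X$ with
$$\sum_{n\ge1}\big(\|K_nP_\theta-Q_\theta\|+\|L_nQ_\theta-P_\theta\|\big)<\infty\quad\text{for every }\theta.\tag{4.2}$$
- *E)* There are a standard Borel space $\mathcal Z$ and statistics $U_1:\mathcal X\to\mathcal Z$ and $U_2:\mathcal Y\to\mathcal Z$, sufficient for $\mathcal M$ and $\mathcal N$ respectively, with $P_\theta\circ U_1^{-1}=Q_\theta\circ U_2^{-1}$ for every $\theta$.
- *F)* The models $(P_\theta\otimes\lambda)_{\theta\in\Theta}$ and $(Q_\theta\otimes\lambda)_{\theta\in\Theta}$ are isomorphic.
- *G)* $\mathcal M$ and $\mathcal N$ are mutual randomizations.

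*Proof.* We establish the cycle

$$A)\to D)\to E)\to F)\to G)\to C)\to B)\to A).$$

$A)\to D)$: Choose $K_n$ and $L_n$ with errors at most $2^{-n}$, uniformly in $\theta$.

$D)\to E)$: Let $C(\theta)$ be the sum in (4.2). The averages $\bar K_n=2^{-n}\sum_{m\le2^n}K_m$ and $\bar L_n=2^{-n}\sum_{m\le2^n}L_m$ satisfy

$$\|\bar K_nP_\theta-Q_\theta\|+\|\bar L_nQ_\theta-P_\theta\|\le C(\theta)2^{-n}.$$

Let $\mathcal W$ be the disjoint union of $\mathcal X$ and $\mathcal Y$, and put $R_\theta=\frac12(P_\theta+Q_\theta)$. Define $S_n$ to be $\bar K_n$ on $\mathcal X$ and $\bar L_n$ on $\mathcal Y$. Then

$$S_nR_\theta=\tfrac12(\bar K_nP_\theta+\bar L_nQ_\theta),$$

so Theorem 3.4 applies. Let $U_1$ and $U_2$ be the restrictions of its statistic $U$ to $\mathcal X$ and $\mathcal Y$.

Let $f$ be a 1-Lipschitz function on $\mathcal Z$ with $|f|\le1$. Since $P_\theta\le2R_\theta$,

$$\Big|\int f(U_1)\,\mathrm dP_\theta-\int f(U_2)\,\mathrm dQ_\theta\Big|\le2\iint\rho\big(U(z),U(z')\big)S_n(\mathrm dz'|z)R_\theta(\mathrm dz)+\|\bar K_nP_\theta-Q_\theta\| .$$

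The right side tends to zero by (3.2), and the left side does not depend on $n$. Such functions $f$ determine distributions on $\mathcal Z$, so

$$P_\theta\circ U_1^{-1}=Q_\theta\circ U_2^{-1}=R_\theta\circ U^{-1}=:\Lambda_\theta .$$

For $A\in\mathfrak A$ and a Borel set $B\subseteq\mathcal Z$, the sufficiency of $U$ gives

$$P_\theta(A\cap U_1^{-1}B)=2R_\theta(A\cap U^{-1}B)=\int_B2k_A\,\mathrm d\Lambda_\theta .$$

Thus $\min(2k_A(U_1),1)$ is a version of $P_\theta(A|U_1)$ for all $\theta$, and $U_1$ is sufficient. The same argument applies to $U_2$.

$E)\to F)$: Write $\Lambda_\theta=P_\theta\circ U_1^{-1}$. There is one kernel $J$ from $\mathcal Z$ to $\mathcal X$ that is a regular conditional distribution given $U_1$ under every $P_\theta$. Indeed, embed $\mathcal X$ as a Borel subset of $\mathbb R$ and choose common conditional probabilities of the half-lines with rational endpoints. The set of $z$ for which these fail to define a distribution on $\mathcal X$ is Borel and is null for every $\Lambda_\theta$. On this set let $J$ be a fixed point mass.

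Identify $\mathcal X'=\mathcal X\times[0,1]$ with $[0,1]$ by a Borel isomorphism, and regard $U_1$ as a function on $\mathcal X'$. The distribution $J(\cdot|z)\otimes\lambda$ has no atoms, so its distribution function $F_z$ is continuous. Define the Borel maps

$$\alpha(\xi)=\big(U_1(\xi),F_{U_1(\xi)}(\xi)\big),\qquad\beta(z,t)=\min\{\xi\in[0,1]:F_z(\xi)\ge t\}.$$

Conditioning on $U_1$ shows that $\alpha$ carries $P_\theta\otimes\lambda$ to $\Lambda_\theta\otimes\lambda$. It also shows that the Borel set $\{\xi:\beta(\alpha(\xi))=\xi\}$ has probability one for every $\theta$. On this set $\alpha$ is injective. By the Lusin–Souslin theorem [9, Section 15], it is a Borel isomorphism of this set onto a Borel subset of $\mathcal Z\times[0,1]$. This subset has probability one under every $\Lambda_\theta\otimes\lambda$.

Carry out the same construction for $\mathcal N$. Intersect the two images, and compose the first isomorphism with the inverse of the second. This gives F).

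$F)\to G)$: Extend the isomorphism by a constant to a Borel map on all of $\mathcal X\times[0,1]$, and let $\psi$ be its $\mathcal Y$-component. The kernel $K(B|x)=\lambda\{t:\psi(x,t)\in B\}$ satisfies $KP_\theta=Q_\theta$. The inverse isomorphism gives $L$ in the same way.

$G)\to C)\to B)$ is immediate.

$B)\to A)$: As a function of $\pi$, the error $b_\pi(P,Q)$ is an infimum of affine functions with slopes in $[-1,1]$. So $B_\pi(P,Q)$ is 2-Lipschitz in $\pi$. It is nonnegative, and $B_{1/2}(P,Q)=\|P-Q\|/4$. If $\|P-Q\|\ge t>0$, then (4.1) yields

$$D_\phi(P,Q)-\phi(1)\ \ge\ \frac t8\,\gamma_\phi\Big(\Big[\frac12-\frac t{16},\frac12+\frac t{16}\Big]\Big)>0 .$$

This lower bound does not depend on $P$ and $Q$, and A) follows. □

Condition D) requires no uniformity in $\theta$. This has the following consequence.

**Corollary 4.2.** Let $\mathcal M$ and $\mathcal N$ have standard Borel sample spaces, and let $\Theta_1\subseteq\Theta_2\subseteq\dots$ have union $\Theta$. If the restrictions of the two models to each $\Theta_n$ are at $\Delta$-distance zero, then $\mathcal M$ and $\mathcal N$ are mutual randomizations.

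*Proof.* Choose $K_n$ and $L_n$ with errors at most $2^{-n}$ on $\Theta_n$. Each $\theta$ belongs to all but finitely many $\Theta_n$, so (4.2) holds. □

**Example 4.3.** Let $g_1,g_2,\dots$ be Borel automorphisms of a standard Borel space. Let $\Theta$ be the set of all pairs of distributions $(P,Q)$ with

$$\sum_n\|P\circ g_n^{-1}-Q\|<\infty .$$

The maps $g_n$ and $g_n^{-1}$ satisfy (4.2). Hence there is a single kernel $K$ with $KP=Q$ for all these pairs. No convergence of the points $g_n(x)$ is needed.

The last two examples show that neither two-sidedness nor summability can be dropped from D).

**Example 4.4.** We construct models with $\delta(\mathcal M,\mathcal N)=0$ for which $\mathcal N$ is not a randomization of $\mathcal M$. Let $\mathcal X=\{0,1\}^{\mathbb N}$ and $\mathcal Y=\{0,1\}$. The parameters are the tuples $\theta=(m;x^1,\dots,x^k)$, where $m\ge1$, $k\in\{2,3\}$, $x^i\in\mathcal X$, and

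$$x^1_n+\dots+x^k_n=1\quad\text{for all }n\ge m.$$

With $\mathbf 0$ denoting the zero sequence, put

$$P_\theta=(1-2^{-m})\delta_{\mathbf 0}+\frac{2^{-m}}k\sum_{i=1}^k\delta_{x^i},\qquad Q_\theta(\{1\})=\frac{2^{-m}}k .$$

Let $K_n$ return the $n$-th coordinate. Its error is zero if $n\ge m$, and at most $2^{1-m}\le2^{-n}$ if $n<m$. Hence $\delta(\mathcal M,\mathcal N)=0$.

Suppose that $KP_\theta=Q_\theta$ for all $\theta$, and put $h(x)=K(\{1\}|x)$. Letting $m\to\infty$ gives $h(\mathbf 0)=0$. Therefore

$$h(x^1)+\dots+h(x^k)=1\tag{4.3}$$

for every admissible tuple. If $x$ and $x'$ differ in finitely many coordinates, apply (4.3) to the pairs $(x,1-x)$ and $(x',1-x)$ to get $h(x)=h(x')$. By the topological zero-one law [9, Section 8], the Borel function $h$ equals a constant $c$ on a comeager set.

For $i\le k$, the map $\omega\mapsto(I_{\{\omega_n=i\}})_n$ from $\{1,\dots,k\}^{\mathbb N}$ onto $\mathcal X$ is continuous and open. Preimages of comeager sets under it are thus comeager. So there is an $\omega$ for which $h=c$ at all $k$ images, and (4.3) gives $kc=1$. This cannot hold for both $k=2$ and $k=3$.

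Since $K_n$ is exact on $\{\theta:m\le n\}$, the one-sided analogue of Corollary 4.2 fails as well.

**Example 4.5.** This example rests on Blackwell [3] and follows the idea of [4]. Blackwell's theorem states that no Borel function on $\mathcal X=\{0,1\}^{\mathbb N}$ equals $i$ almost surely under every distribution $P$ with $P(x_n=i)\to1$, for both $i=0$ and $i=1$.

Let $\Theta$ be the Borel set of all such pairs $\theta=(i,P)$. Put $P_\theta=P$ on $\mathcal X$ and $Q_\theta=P\otimes\delta_i$ on $\mathcal X\times\{0,1\}$. The projection carries $Q_\theta$ to $P_\theta$ exactly. The kernels $K_n$ given by $x\mapsto(x,x_n)$ satisfy

$$\|K_nP_\theta-Q_\theta\|=2P(x_n\ne i)\to0\quad\text{for every }\theta.$$

If an exact kernel $K$ existed, the indicator of $\{x:K(\mathcal X\times\{1\}|x)>1/2\}$ would contradict Blackwell's theorem. So the terms of the series (4.2) tend to zero, and yet G) fails.

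**Remark 4.6.** In Example 4.5 let $P_\Pi$ and $Q_\Pi$ be the mixtures under a Borel prior $\Pi$. Dominated convergence gives $\|K_nP_\Pi-Q_\Pi\|\to0$. The functional $B_\pi$ is norm continuous and does not increase under kernels, so $B_\pi(P_\Pi,P_{\Pi'})=B_\pi(Q_\Pi,Q_{\Pi'})$. By (4.1),

$$D_\phi(P_\Pi,P_{\Pi'})=D_\phi(Q_\Pi,Q_{\Pi'})$$

for all convex $\phi$ and all Borel priors $\Pi,\Pi'$. Nevertheless $\Delta(\mathcal M,\mathcal N)>0$ by Theorem 4.1. Thus equality of all $\phi$-divergences, which implies $\Delta=0$ for binary models by [14, Theorem 4.2], does not do so for undominated models, even when all mixtures are included. We do not know whether two models on standard Borel spaces with the same set of power functions must be mutual randomizations.
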